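# Tight query learning bounds for zero-suppressed binary decision diagrams read as Boolean polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-suppressed binary decision diagram (ZDD) stores a family of sets, and hence also the polynomial over $\mathbb F_2$ whose monomials are those sets. Mizumoto et al. learn $n$-node ZDDs with polynomially many membership and equivalence queries. We show that efficient learning becomes impossible when a counterexample is an assignment on which the two polynomials differ. For ZDD hypotheses over a fixed ordered universe of $n$ elements, and with evaluation queries available, the optimal learning time is $2^{\Theta(\sqrt n)}$. The lower bound is unconditional. It holds for randomized learners that also ask membership and exact counting queries. Without membership queries, the optimal number of queries for hypotheses of size at most $2^h$ is $2^{\Theta((n/h)\log(n/h^2))}$, for $\log n\le h\le\sqrt n/256$.

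**Keywords:** Zero-suppressed binary decision diagrams; Functional decision diagrams; Query learning; Lower bounds

## 1. Introduction

A *zero-suppressed binary decision diagram (ZDD)* (Minato, 1993) is a canonical compressed form for a family of subsets of an ordered universe. Mizumoto et al. (2017) learn an $n$-node ZDD over $m$ elements in the model of Angluin (1987), using $O(n)$ *equivalence queries (EQs)* and $O(n(n+\log m))$ *membership queries (MQs)*. Their teacher refutes a hypothesis with a set that belongs to exactly one of the two families.

ZDDs have a second standard reading, in which the sets are the monomials of a Boolean polynomial. It is used in computer algebra (Brickenstein and Dreyer, 2009). In logic synthesis the same graphs are called *ordered functional decision diagrams (OFDDs)* (Kebschull et al., 1992; Becker et al., 1995). Under this reading, the natural counterexample is an assignment on which two polynomials differ. Such an assignment, viewed as a set, always contains a counterexample of the first kind. This paper asks whether the theorem of Mizumoto et al. can be strengthened to work with these counterexamples.

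Earlier work suggests that it can. Given the variable order or tree, efficient learners exist for ordered binary decision diagrams (Gavaldà and Guijarro, 1995; Nakamura, 2005), their multi-terminal version (Nakamura, 2024) and tree decision diagrams (Capelli et al., 2026). Polynomials written as lists of monomials are learnable from evaluations and assignments (Schapire and Sellie, 1996). The closest result is the learnability of multiplicity automata (Bergadano and Varricchio, 1996; Beimel et al., 2000). It implies that the polynomial of a ZDD can be learned in polynomial time if the hypotheses may be such automata. Converting those hypotheses into ZDDs gives an immediate bound of $\mathrm{poly}(m)2^{O(n)}$. We know of no better earlier bound for ZDD hypotheses, and of no superpolynomial lower bound.

We show that the answer is negative and determine the cost. In the table below, $m=n$, the learner can evaluate the target polynomial, and counterexamples are assignments.

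| Resource | Without MQs | With MQs |
|---|---|---|
| Running time, ZDD hypotheses | $2^{\Theta(\sqrt n)}$ | $2^{\Theta(\sqrt n)}$ |
| Queries, polynomial-size ZDD hypotheses | $2^{\Theta(n)}$ | between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log^{3/2}n)}$ |

The lower bounds hold even for randomized learners that can count the members of the target inside any set. Without MQs, we also determine the trade-off between queries and hypothesis size. Finally, we show that the use of multiplicity automata is unavoidable. Under a mild closure condition, a hypothesis class permits polynomial query learning exactly when it can simulate layered multiplicity automata in polynomial size.

Our adversary answers according to a function that has no small hypothesis. This is the method of Angluin (1990), Hegedűs (1995) and Hellerstein et al. (1996). It is also known that substituting constants can greatly enlarge an OFDD (see Wegener, 2000). Our main construction makes a small random ZDD behave, on almost all queries, as if such a substitution had been made. The upper bounds combine the known learners with new size estimates and a variant of the length–width inequality of Moore and Shannon (1956).

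## 2. Preliminaries

We identify subsets of $X=\{x_1,\dots,x_m\}$ with strings in $\{0,1\}^m$, and use $\subseteq$ for strings of equal length. A string $a$ has length $|a|$ and $\mathrm{wt}(a)$ ones. For sets of strings, $FG$ is their concatenation and $F\triangle G$ their symmetric difference. The bracket $[\cdot]$ is 1 if its condition holds and 0 otherwise. Logarithms are binary.

### 2.1. ZDDs and Boolean polynomials

A ZDD $D$ is a rooted acyclic graph with terminals $\bot$ and $\top$. Each internal node has a label $x_i$, a 0-edge and a 1-edge, and the indices increase along paths. A path from the root to $\top$ represents the set of labels at which it takes a 1-edge. These sets form the family $[\![D]\!]$. The *size* of $D$ is its number of internal nodes. All ZDDs use the given order.

For $|p|=i$, the family $F/p=\{z\mid pz\in F\}$ is a *residual* of $F$ at *cut* $i$. Let $w_i(F)$ be the number of nonempty residuals at cut $i$, and let $s(F)=\sum_{i=0}^{m-1}w_i(F)$.

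**Lemma 1** *Every family $F$ has a ZDD of size at most $s(F)$. Conversely, suppose $F$ has a ZDD of size $n$, with $n_i$ nodes labeled $x_i$. Then $w_i(F)\le n+1$, and there are at most $n_i$ nonempty residuals $F/p1$ with $|p1|=i$.*

**Proof** For the first claim, create one node for each nonempty residual at each cut below $m$.

For the converse, follow $p$ from the root. If $p$ has a 1 at a skipped position, then $F/p$ is empty. Otherwise $F/p$ is the family of the node or terminal where the walk stops. For $F/p1$ to be nonempty, that node must be labeled $x_{|p|+1}$, and its 1-child determines $F/p1$. ■

Define
$$N_F(y)=|\{a\in F\mid a\subseteq y\}|,\qquad \tilde N_F(y)=\sum_{a\in F,\ a\subseteq y}(-1)^{\mathrm{wt}(a)}.$$
Both have the same parity $P_F(y)\in\mathbb F_2$, which is the value at $y$ of the polynomial with monomial set $F$. The map $F\mapsto P_F$ is a bijection onto the Boolean functions, and $P_{F\triangle G}=P_F+P_G$. For $|pwz|=m$ we have
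$$\sum_{y\subseteq w}P_F(pyz)=\sum_{a\subseteq p}P_{F/aw}(z).\tag{1}$$
Indeed, the number of $y$ with $u\subseteq y\subseteq w$ is odd exactly when $u=w$.

### 2.2. Query learning

Let $F_*$ be the target family. An MQ on $a$ returns $[a\in F_*]$. An EQ on $D$ returns Yes or a member of $F_*\triangle[\![D]\!]$. We consider three further queries.

- A *value query (VQ)* on $y$ returns $P_{F_*}(y)$.
- A *counting query (CQ)* on $y$ returns $N_{F_*}(y)$, and so also answers the VQ.
- A *polynomial equivalence query (PEQ)* on $D$ returns Yes if $[\![D]\!]=F_*$. Otherwise it returns some $y$ with $P_{[\![D]\!]}(y)\ne P_{F_*}(y)$.

Our learners have PEQs in place of EQs. VQs and PEQs together are exactly Angluin's model for the function $P_{F_*}$.

A *$(Q,H)$-learner* is given $m$ and $n$, may be randomized, and has unlimited time. Whatever answers it receives, it makes at most $Q$ queries and uses hypotheses of size at most $H$. For every target with a ZDD of size at most $n$, and every teacher, it must identify the target with probability at least $2/3$.

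## 3. Hard Targets for Learning ZDDs

### 3.1. Secret Blocks

Fix $b\ge2$. For $\tau\in\{0,1\}^b\setminus\{1^b\}$, define the disjoint nonempty families
$$U_0^\tau=\{1^b\},\qquad U_1^\tau=\{u\mid \tau\subseteq u,\ u\ne1^b\}.$$
The sum of $(-1)^{\mathrm{wt}(u)}$ over $\tau\subseteq u\subseteq y$ vanishes unless $y=\tau$. Hence
$$\tilde N_{U_c^\tau}(y)=(-1)^{b+c}\,[y=1^b]\qquad\text{for } c\in\{0,1\},\ y\ne\tau.\tag{2}$$

Let $G$ be a nonempty family with $k$ *marked* positions. Assume that the first $g\ge1$ marked positions hold 1 in every member of $G$. A *secret* $\sigma=(\sigma_1,\dots,\sigma_k)$ consists of independent uniform elements of $\{0,1\}^b\setminus\{1^b\}$.

Obtain $G^\sigma$ from $G$ by replacing, in all possible ways, the $j$th marked bit $c$ of each member with a *block* from $U_c^{\sigma_j}$, for every $j$. A string $y$ of the new length *hits* $\sigma$ if its $j$th block equals $\sigma_j$ for some $j$. Let $\bar y$ be $y$ with every block replaced by the bit 1. The *decoy* of $G$ is the function
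$$f_G(y)=[\text{all blocks of }y\text{ equal }1^b]\cdot P_G(\bar y).$$

**Lemma 2** *Let $\epsilon=k/(2^b-1)$.*

1. *A fixed $y$ hits $\sigma$ with probability at most $\epsilon$. There is an integer $\nu(y)$, independent of $\sigma$ and of parity $f_G(y)$, such that $\tilde N_{G^\sigma}(y)=\nu(y)$ whenever $y$ does not hit $\sigma$.*
2. *If $g\ge2b$, a fixed $y$ belongs to $G^\sigma$ with probability at most $\epsilon$.*
3. *A fixed family equals $G^\sigma$ with probability at most $\epsilon$.*
4. *$s(G^\sigma)\le 2b\sum_{i\text{ marked}}w_{i-1}(G)+\sum_{i\text{ unmarked}}w_{i-1}(G)$.*

**Proof** (1) The probability bound is a union bound. Distinct members of $G$ produce disjoint families, and $\tilde N$ is multiplicative under concatenation. Thus, when $y$ does not hit $\sigma$, equation (2) shows that $\tilde N_{G^\sigma}(y)$ equals
$$\nu(y):=(-1)^{bk}\,[\text{all blocks of }y\text{ equal }1^b]\,\tilde N_G(\bar y).$$

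(2) A fixed block lies in $U_1^{\sigma_j}$ with probability at most $2^{b-1}/(2^b-1)\le2/3$. The first $2b$ blocks all do so with probability at most $(4/9)^b\le\epsilon$.

(3) The first blocks of the members of $G^\sigma$ form $U_1^{\sigma_1}$, whose least element is $\sigma_1$. So $G^\sigma$ determines $\sigma_1$.

(4) Outside a block, a nonempty residual of $G^\sigma$ is determined by a residual of $G$. Inside a block, it is determined by the residual of $G$ before the marked bit and by whether the block has shown a zero so far. ■

### 3.2. Adversary

Let $O$ consist of all odd-weight strings of the length used in $G^\sigma$. Since
$$[a\in G^\sigma\triangle O]=[a\in O]+(-1)^{\mathrm{wt}(a)}[a\in G^\sigma],$$
we have
$$N_{G^\sigma\triangle O}=N_O+\tilde N_{G^\sigma}.\tag{3}$$
This identity lets us hide exact counts as well as parities.

**Lemma 3** *Suppose a learner makes at most $Q$ queries, which are VQs, PEQs and, if $g\ge2b$, MQs. Suppose it never proposes a hypothesis computing $f_G$, and it identifies every $G^\sigma$ with probability at least $2/3$. Then $Q+1\ge2^{b-1}/k$.*

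*The same holds with CQs allowed, if the targets are $G^\sigma\triangle O$ and $f_G$ is replaced by $f_G+P_O$.*

**Proof** Fix the learner's coins and run it against a fictitious teacher. This teacher answers a VQ on $y$ by $f_G(y)$ and every MQ by 0. It answers a PEQ by the lexicographically first point where the hypothesis differs from $f_G$. The run does not depend on $\sigma$.

By Lemma 2, each answer is invalid for $G^\sigma$ with probability at most $\epsilon$. In particular, a counterexample is valid whenever it does not hit $\sigma$. Let the real teacher give the fictitious answer whenever it is valid. The two runs then coincide except with probability $Q\epsilon$. The output of the fictitious run is correct with probability at most $\epsilon$. Averaging over the coins gives $2/3\le(Q+1)\epsilon$, and the bound follows from $2^b-1\ge\frac34 2^b$.

For the second claim, answer a CQ by $N_O(y)+\nu(y)$, an MQ by $[y\in O]$, and the other queries according to $f_G+P_O$. By (3), the same estimates apply. ■

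Appending unused elements to the universe does not affect this argument. Counts ignore such elements, and MQs that contain them are answered 0.

### 3.3. Small Targets with a Large Decoy

**Lemma 4** *Let $K$ be a power of two, and let $b\ge2$ and $g,\ell\ge1$ be integers with*
$$8b(g+K)+12K^24^\ell\le n\le m,\qquad 2^{K\ell}>2H+4.$$
*Then every $(Q,H)$-learner using CQs and PEQs has $Q\ge2^b/n-1$. If $g\ge2b$, this also holds with MQs allowed.*

**Proof** Identify $c\in\{0,1\}^{\log K}$ with a number below $K$. Let
$$G=\{\,1^g\,c\,u_0\cdots u_{K-1}\,c\,u_c\mid c\in\{0,1\}^{\log K},\ u_0,\dots,u_{K-1}\in\{0,1\}^\ell\,\},$$
and mark the first $k=g+\log K$ positions.

We first bound the size of the targets. The numbers $w_{i-1}(G)$ at marked positions sum to $g+K-1$. There are at most $3K\ell$ unmarked positions. Before each of them, a nonempty residual is determined by $c$ and the part of $u_c$ read so far, so there are at most $K2^\ell$ such residuals. Lemma 2 gives
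$$s(G^\sigma)\le2b(g+K)+3K^24^\ell.$$
The family $O$ has at most two residuals per cut. Therefore
$$w_i(G^\sigma\triangle O)\le2(w_i(G^\sigma)+1)\le4w_i(G^\sigma).$$
Every target $G^\sigma\triangle O$ thus has a ZDD of size at most $n$. Its strings have length at most $s(G^\sigma)\le m$, and we append unused elements as needed.

Next, $f_G=P_B$ for
$$B=\{\,1^{bk}\,u_0\cdots u_{K-1}\,c\,u_c\,\},$$
with $c$ and the $u_i$ ranging as before. This is because deleting the marked bits is injective on $G$. The residual of $B$ after $1^{bk}u_0\cdots u_{K-1}$ determines every $u_i$, so $B$ has at least $2^{K\ell}$ residuals at that cut.

If $B\triangle O$ had a ZDD of size at most $H$, then $B=(B\triangle O)\triangle O$ would have at most $2(H+2)$ residuals there. Hence no hypothesis computes $f_G+P_O$. Lemma 3 applies, and $k\le n/2$. ■

## 4. Algorithm

We now describe a deterministic learner using VQs and PEQs. Sections 4.1 and 4.2 are a layered form of the multiplicity automaton learner (Beimel et al., 2000). Section 4.3 turns its hypotheses into ZDDs. Write $\varphi=P_{F_*}$. All matrices are over $\mathbb F_2$.

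### 4.1. Initial Hypothesis

For $0\le i\le m$, the learner keeps lists $\Pi_i\subseteq\{0,1\}^i$ and $Z_i\subseteq\{0,1\}^{m-i}$. For a string $w$, let
$$\Phi_i(w)=\big(\varphi(pwz)\big)_{p\in\Pi_i,\ z\in Z_{i+|w|}},\qquad T_i=\Phi_i(\varepsilon).$$
The invariant is that every $T_i$ is square and invertible. This forces $T_0=T_m=(1)$.

A PEQ on the empty family either ends the run or gives $y$ with $\varphi(y)=1$. In the second case, initialize $\Pi_i$ with the length-$i$ prefix of $y$ and $Z_i$ with the remaining suffix.

For a bit $a$, define
$$M_i(a)=\Phi_i(a)T_{i+1}^{-1},\qquad C_i(0)=M_i(0),\qquad C_i(1)=M_i(0)+M_i(1).$$
Extend these to strings by $M_i(a_1a_2\cdots)=M_i(a_1)M_{i+1}(a_2)\cdots$, and likewise for $C_i$. The empty product is the identity. Then
$$C_i(w)=\sum_{y\subseteq w}M_i(y),\qquad M_i(w)=\sum_{a\subseteq w}C_i(a).$$
The hypothesis family is $\{a\in\{0,1\}^m\mid C_0(a)=1\}$. Its polynomial is $y\mapsto M_0(y)$.

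### 4.2. Updating the Hypothesis

Call $(i,w)$ *sound* if $M_i(w)T_{i+|w|}=\Phi_i(w)$. Soundness can be checked by VQs. The pair $(i,\varepsilon)$ is always sound, and a PEQ counterexample $y$ gives an unsound pair $(0,y)$.

Given an unsound pair $(i,w)$, the procedure Update finds the shortest prefix $w'a$ of $w$, with $a$ a bit, such that $(i,w'a)$ is unsound. It chooses an entry $(p,z)$ where the equation fails. With $j=i+|w'|$, it appends $pw'$ to $\Pi_j$ and $az$ to $Z_j$.

### 4.3. Building and Testing the ZDD

Let $V_j=\{C_0(a)\mid a\in\{0,1\}^j\}$. We compute these sets layer by layer, and keep one *access string* $a$ for each vector. For $j<m$, the hypothesis ZDD has a node labeled $x_{j+1}$ for each $v\in V_j$, with children $vC_j(0)$ and $vC_j(1)$. In the last layer, 0 and 1 are the terminals $\bot$ and $\top$.

The algorithm has parameters $R$ and $t$. The *tail* of a string is its shortest suffix containing $t$ ones, or the whole string if it has fewer ones. When a layer exceeds $R$ vectors, the learner looks for an error by VQs and does not ask a PEQ. Setting $R=\infty$ disables this test.

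**Algorithm 1: Learning with VQs and PEQs**

```
Initialize as in Section 4.1;
repeat
    Compute the matrices, then V_0, V_1, ..., stopping if some |V_j| > R;
    if some |V_j| > R then
        for each vector in V_j, with w the tail of its access string, do
            check the soundness of (j - |w|, y) for every y ⊆ w;
        call Update on an unsound pair found;
    else
        Ask a PEQ on the hypothesis ZDD;
        if the answer is Yes then output the ZDD and halt;
        call Update on (0, y) for the counterexample y;
```

## 5. Example Run

We illustrate the adversary on a small case, omitting the $g$ constant bits. Let $b=2$ and $G=\{010,101\}$, with the first position marked. The secrets $10$, $01$ and $00$ give the polynomials
$$x_1x_2x_3+x_1x_4,\qquad x_1x_2x_3+x_2x_4,\qquad x_1x_2x_3+(1+x_1+x_2)x_4.$$
Each agrees with the decoy $x_1x_2(x_3+x_4)$ unless the first two bits equal its secret.

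If the learner proposes $x_1x_2x_3$, the teacher returns $1101$. This is valid for all three targets, although it is a member of none of them.

In each target, the first two bits of a monomial select either $x_3$ or $x_4$. In the decoy, the prefix $11$ leads to their sum. In Lemma 4, the same effect lets a target remember just one of $K$ strings, while the decoy must remember all of them.

## 6. Correctness and Efficiency

Fix a ZDD for $F_*$ of size at most $n$, with $n_i$ nodes labeled $x_i$.

**Lemma 5** *Update preserves the invariant. Every list has at most $n+1$ entries, so Update is called at most $mn$ times.*

**Proof** Let $v$ be row $p$ of $M_i(w')$. Since $(i,w')$ is sound, the new row of $T_j$ equals $vT_j$ on the old columns. By the choice of $(p,z)$,
$$\varphi(pw'az)\ne\big(v\Phi_j(a)\big)_z=\sum_{q\in\Pi_j}v_q\,\varphi(qaz).$$
Subtracting this combination of old rows from the new row leaves $(0,\dots,0,1)$. So the enlarged matrix is invertible.

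By (1) with $w=\varepsilon$, every row of $T_j$ is a sum of polynomials of residuals at cut $j$, restricted to $Z_j$. Lemma 1 bounds the rank by $n+1$. ■

**Lemma 6** *At all times, $|V_j|\le(m+1)4^{\sqrt n}$ for every $j$.*

**Proof** By (1), row $p$ of $C_{i-1}(1)T_i$ is $\sum_{a\subseteq p}P_{F_*/a1}$, restricted to $Z_i$. Thus $C_{i-1}(1)$ has rank at most $n_i$, by Lemma 1.

Call position $i$ *wide* if $n_i>\sqrt n$. There are at most $\sqrt n$ wide positions. Given $a\in\{0,1\}^j$, let $i$ be its last position that holds a 1 and is not wide, or let $i=0$ if there is none. For fixed $i$, the rank bound leaves at most $2^{\sqrt n}$ possible vectors after the first $i$ bits. The rest of $a$ is specified by a set of wide positions, for which there are at most $2^{\sqrt n}$ choices. ■

**Lemma 7** *For an integer $1\le K\le\sqrt n$, let*
$$t=\lceil n/K\rceil,\qquad R=n+2+m(11n/K^2)^K.$$
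*Whenever $|V_j|>R$, Algorithm 1 finds an unsound pair. It learns the target with hypotheses of size at most $mR$ and $\mathrm{poly}(m,n)\,R\,2^t$ queries.*

**Proof** Suppose all checked pairs are sound. For a residual $E$ at cut $j$, put $\rho(E)=(P_E(z))_{z\in Z_j}$. Consider an access string $a=pw$ with tail $w$, and let $i=|p|$. Sum the soundness equations over $y\subseteq w$. By (1), row $q$ of $C_i(w)T_j$ is $\sum_{u\subseteq q}\rho(F_*/uw)$. Multiplying by $C_0(p)$ gives
$$C_0(a)T_j=\sum_{u\in I}\rho(F_*/uw)\tag{4}$$
for some $I\subseteq\{0,1\}^i$. We count the possible values of (4).

If $a$ has fewer than $t$ ones, then $p=\varepsilon$ and the value is $\rho(F_*/a)$. This gives at most $n+2$ values.

Otherwise $w$ has $t$ ones. One of them is at a position $e$ with $n_e\le n/t\le K\le t$. Let $e'\ge e$ be the last position of a 1 in $w$ with $n_{e'}\le t$. Write $w=w_1w_2w_3$, where $w_1$ ends at position $e$ and $w_1w_2$ ends at position $e'$.

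By Lemma 1, the families $F_*/uw_1$ take at most $K$ nonempty values as $u$ varies. So do the families $F_*/uw_1w_2$. These latter values lie in the set $\mathcal R_{e'}$ of nonempty residuals $F_*/q1$ with $|q1|=e'$, and $|\mathcal R_{e'}|\le t$. After cancelling equal terms in pairs, (4) becomes
$$\sum_{E\in J}\rho(E/w_3),\qquad J\subseteq\mathcal R_{e'},\quad |J|\le K.$$
The ones of $w_3$ occur only at positions that label more than $t$ nodes, and there are at most $K$ such positions. The number of choices for $(e',J,w_3)$ is therefore at most
$$m\,2^K\sum_{r\le K}\binom tr\le m\,(5.5\,t/K)^K\le m\,(11n/K^2)^K.$$
Since $T_j$ is invertible, $|V_j|\le R$, a contradiction.

The first layer that exceeds $R$ has at most $2R$ vectors. Each requires at most $2^t$ checks. Lemma 5 now gives the query bound. ■

The next lemma will turn a PEQ counterexample into an EQ counterexample when MQs are available. As in the argument of Moore and Shannon (1956), we average over distance thresholds. Here we must also handle cancellation and suppressed nodes.

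**Lemma 8** *Let $E$ be the symmetric difference of two families whose ZDDs have at most $N\ge2$ nodes in total. Let $Y\subseteq X$, and suppose that every member of $E$ inside $Y$ omits at least $d\ge1$ elements of $Y$. Then there is $W\subseteq Y$ with $|W|\le1+O(N\log N)/d$ such that no $A\in E$ satisfies $W\subseteq A\subseteq Y$.*

**Proof** Replacing the nodes labeled outside $Y$ by their 0-children, we may assume $Y=X$. If some element labels no node, it alone forms a suitable $W$. So assume $|Y|\le N$.

Let $E'=\{1\}E\{1\}$, whose strings have length $\mu=|Y|+2$. For $1\le i\le\mu$, let $L_i$ be the span, under $\triangle$, of the families
$$\{p\in\{0,1\}^{i-1}\mid p1z\in E'\},\qquad z\in\{0,1\}^{\mu-i}.$$
Its dimension $r_i$ is the rank of the matrix $([p1z\in E'])_{p,z}$. We have $r_1\le1$. Applying Lemma 1 to the rows gives $\sum_{1<i<\mu}r_i\le N$.

The *order* of a family is the least number of zeros in a member, and is $\infty$ for the empty family. Families with distinct finite orders are linearly independent. Hence at most $r_i$ finite orders occur in $L_i$.

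Build a binary tree of intervals with root $[1,\mu]$. An interval $[i,j]$ of length $\delta=j-i\ge2$ has children $[i,e]$ and $[e,j]$. Here the split point $e$ minimizes $r_e$ among the integers in $[i+\delta/4,\,j-\delta/4]$. There are at least $\delta/3$ such integers, so
$$r_e\,\delta\le3\sum_{i<i'<j}r_{i'}.\tag{5}$$
Each child has length at most $3\delta/4$, so the depth is $O(\log N)$.

Fix $\theta\in\{1,\dots,d\}$. A non-leaf interval $[i,j]$ is *active* if some order in $L_i$ lies in $[\theta-(j-i),\,\theta-1]$. Let $W'$ consist of position 1 and the split points of all active intervals. Call position $i$ *clear* if no family in $L_i$ of order at least $\theta$ has a member with ones at all positions of $W'$ below $i$. Position 1 is clear, because $\{\varepsilon\}$ has order 0.

We claim that, for each tree interval $[i,j]$, if $i\in W'$ and $i$ is clear, then $j$ is clear. For an active interval, apply induction to its two children in turn.

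For any other interval, suppose that $A\in L_j$ has order at least $\theta$ and a member with ones on $W'$. Write this member as $p1w$ with $|p|=i-1$. The family $A'=\{p'\mid p'1w\in A\}$ lies in $L_i$ by linearity. Its order is at least $\theta-(j-i-1)$. As the interval is a leaf or is inactive, this order is at least $\theta$. But $p\in A'$, contrary to $i$ being clear. This proves the claim.

Thus $\mu$ is clear. The family $\{1\}E\in L_\mu$ has order at least $d$, so $W=W'\setminus\{1\}$ is contained in no member of $E$.

It remains to choose $\theta$. An interval $[i,j]$ is active for at most $r_i(j-i)$ values of $\theta$. For some $\theta$, therefore,
$$|W|\le\frac1d\sum_{[i,j]}r_i(j-i).$$
The intervals with a common left end form a chain whose lengths decrease by a factor of at least $4/3$. Those starting at 1 contribute at most $4\mu$. Those starting at the split point $e$ of an interval of length $\delta$ contribute at most $3r_e\delta$. By (5), the split points at any one depth contribute at most $9N$. The sum is $O(N\log N)$. ■

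We can now prove the main results.

**Theorem 9** *For all sufficiently large $n$ and all $m\ge n$, there is no $(2^{\sqrt n/20},2^{\sqrt n/20})$-learner using MQs, CQs and PEQs.*

*On the other hand, a deterministic learner using only VQs and PEQs makes $\mathrm{poly}(m,n)$ queries, with running time and hypothesis size at most $\mathrm{poly}(m,n)\,4^{\sqrt n}$. Hence, for $m=n$ and ZDD hypotheses, the optimal running time is $2^{\Theta(\sqrt n)}$, with or without MQs and CQs.*

**Proof** Choose a power of two $K$ with $\sqrt n/18<K\le\sqrt n/9$. Apply Lemma 4 with $b=K$, $g=2K$ and $\ell=1$. The size condition reads $72K^2\le n$, which holds. For large $n$, we have both $2^K>2\cdot2^{\sqrt n/20}+4$ and $2^K/n-1>2^{\sqrt n/20}$. This proves the lower bound. Running time bounds both the number of queries and the hypothesis size.

For the upper bound, run Algorithm 1 with $R=\infty$ and apply Lemmas 5 and 6. ■

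**Theorem 10** *Let $m=n$ be sufficiently large, and let $\log n\le h\le\sqrt n/256$. The least $Q$ for which a $(Q,2^h)$-learner using VQs and PEQs exists satisfies*
$$\log Q=\Theta\!\left(\frac nh\log\frac n{h^2}\right).$$
*The lower bound also holds with CQs, and the upper bound is deterministic. In particular, with polynomial-size hypotheses the optimal number of queries is $2^{\Theta(n)}$.*

**Proof** Let $\lambda=\log(n/h^2)$, so that $16\le\lambda\le\log n\le h$.

For the lower bound, put $\ell=\lfloor\lambda/4\rfloor$, and let $K$ be the least power of two with $K\ell\ge2h$. Then $K<4h/\ell\le h$ and $2^{K\ell}>2^{h+1}+4$. Also,
$$12K^24^\ell\le12h^22^{\lambda/2}=12n\,2^{-\lambda/2}\le n/2.$$
Take $g=1$ and $b=\lfloor n/(32K)\rfloor$, so that $8b(g+K)\le n/2$. Lemma 4 gives $Q\ge2^b/n-1$. Here $b=\Omega(n\lambda/h)$, which dominates $\log n$.

For the upper bound, first suppose $h<8\log n$. Then $n\lambda/h=\Omega(n)$, and it suffices to ask all $2^n$ VQs.

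Otherwise, apply Lemma 7 with $K=\lfloor h/(8\lambda)\rfloor\ge1$. The function $x\log(11n/x^2)$ increases on $(0,\sqrt n\,]$. Hence
$$K\log\frac{11n}{K^2}\le\frac h{8\lambda}\big(\lambda+\log(704\lambda^2)\big)\le\frac{3h}8.$$
The hypotheses have size at most $nR\le2n^22^{3h/8}\le2^h$. The number of queries is at most $\mathrm{poly}(n)\,2^{h+t}$, where $t=O(n\lambda/h)$ and $h\le n/h$. ■

**Theorem 11** *For $m,n\ge2$, a deterministic learner using MQs, VQs and PEQs learns the target with hypotheses of size at most $n$ and $m^{O(\sqrt{n\log n})}$ queries.*

**Proof** The algorithm of Mizumoto et al. (2017) makes polynomially many MQs and EQs, and its hypotheses have size at most $n$ (their Theorem 4 and invariant C1). It suffices to simulate an EQ on such a hypothesis $D$.

Let $E=F_*\triangle[\![D]\!]$. Unless a PEQ returns Yes, it gives a set $Y$ with $P_E(Y)=1$. Choose $t=O(\sqrt{n\log n})$ so that Lemma 8, with $N=2n$ and $d=t+1$, gives $|W|\le t$. Ask an MQ and a VQ on $Y\setminus Z$ for every $Z\subseteq Y$ with $|Z|\le t$.

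If one of these sets belongs to $E$, return it. Otherwise Lemma 8 applies, and
$$\sum_{Z\subseteq W}P_E(Y\setminus Z)\equiv|\{A\in E\mid W\subseteq A\subseteq Y\}|=0\pmod 2.$$
Since $P_E(Y)=1$, some queried proper subset of $Y$ also has value 1. Replace $Y$ by it and repeat. There are at most $m+1$ rounds, each with at most $2(m+1)^t$ queries. ■

Finally, we allow hypotheses other than ZDDs. A *layered multiplicity automaton of dimension $r$* computes a scalar product of matrices $M_0(y_1)\cdots M_{m-1}(y_m)$ over $\mathbb F_2$, each having at most $r$ rows and $r$ columns.

Let $\mathcal H$ be a representation class for all Boolean functions. We say that $\mathcal H$ *allows cancellation* if the following holds whenever $u$ is a monomial in variables disjoint from those of $f$: a representation of $u\cdot f$ can be replaced by one of $f$, on the remaining variables, that is at most polynomially larger. This holds for ZDDs, and for every class in which substituting constants causes at most polynomial growth.

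**Theorem 12** *If $\mathcal H$ allows cancellation, the following are equivalent.*

1. *Ignoring running time, the polynomials of size-$n$ ZDDs can be learned with $\mathrm{poly}(m,n)$ MQs, VQs and PEQs, using hypotheses and an output from $\mathcal H$ of size $\mathrm{poly}(m,n)$.*
2. *Every layered multiplicity automaton of dimension $r$ on $m$ variables has an equivalent representation in $\mathcal H$ of size $\mathrm{poly}(m,r)$.*

**Proof** If (2) holds, use the learner of Sections 4.1 and 4.2. By Lemma 5, its hypotheses have dimension at most $n+1$.

Suppose (1) holds, and let an automaton of dimension $r$ compute $f$. The zero function is itself a target of size 0, so assume $f\ne0$. Define the matrices $C_i$ from the $M_i$ as in Section 4.1. Encode their row and column indices with $\lceil\log r\rceil$ bits, and let $c_0$ be the index of the single initial row.

Put $b=m+r$. Let $G$ consist of the strings
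$$1^{2b}\,a_1c_1\,a_2c_2\cdots a_mc_m$$
such that, for every $i$, the $(c_{i-1},c_i)$ entry of $C_{i-1}(a_i)$ exists and equals 1. Mark all positions except the bits $a_i$. Setting the marked variables to 1 sums over all index sequences, which turns $P_G$ into
$$\sum_{a\subseteq y}C_0(a)=f(y).$$
Thus $G$ is nonempty, and $f_G$ is the product of $f$ and all the block variables.

Every cut of $G$ has $O(r^2)$ residuals. By Lemma 2, the targets $G^\sigma$ have length and ZDD size polynomial in $b$. If $f_G$ had no representation within the learner's size bound, Lemma 3 would force $2^b/\mathrm{poly}(b)$ queries. This contradicts (1) for large $b$. So $f_G$ has a polynomial-size representation, and by cancellation so does $f$. The remaining values of $b$ involve only finitely many functions. ■

## 7. Concluding Remarks

The polynomial bound of Mizumoto et al. depends on the teacher naming a wrong monomial. If the teacher only names a wrong value, learning with ZDD hypotheses takes time $2^{\Theta(\sqrt n)}$ for $m=n$, even when the learner keeps its MQs and gains exact counts. Our lower bounds concern this change of teacher. They do not address the optimal number of MQs when ordinary EQs are available.

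Two gaps remain. The constant in the exponent of Theorem 9 lies between $1/20$ and $2$. With MQs and polynomial-size hypotheses, the exponents in Theorems 9 and 11 differ by a factor of $O(\log^{3/2}n)$ for $m=n$.
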